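\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Weighted Influences in Maximum Consensus:\\ The Exact Separation for Arbitrarily Overlapping Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximisation of Consensus (MaxCon) fits a model to the largest subset of the data that it can explain. A recent family of methods identifies outliers by their influence on a monotone Boolean function. Zhang et al.\ (CVPR 2022) proved that inliers have smaller Bernoulli($q$) influence than outliers when the data contain one ideal structure. For several structures they gave formulae and a partial ordering.

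This paper removes all assumptions on the number and overlap of the structures. For quasiconvex residuals in $p$ parameters, we determine the exact worst-case difference between the influences of two points, given the sizes of the largest structures containing them. The result holds for every permutation-invariant measure, including the Bernoulli and Hamming measures. In particular, membership of a larger structure does not always give a smaller influence, even in linear regression. With $a$ outliers, it is guaranteed to do so precisely when the difference in size reaches an explicit threshold, equal to $p\log_{1/(1-q)}a+O(1)$ for fixed $p$ and $q$. The same threshold decides whether influence-guided removal is certain to discard only outliers.
\end{abstract}

\section{Introduction}

Geometric models in computer vision must usually be estimated from data that contain outliers. Given data $\{\pmb{x}_t\}_{t=1}^n$, a nonempty parameter set $\Omega\subseteq\R^p$ with $p\geq1$, and a tolerance $\varepsilon>0$, the MaxCon problem is
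\begin{equation}
\max_{\pmb\theta\in\Omega,\ I\subseteq[n]}|I|\qquad\text{s.t.}\quad r(\pmb{x}_t,\pmb\theta)\leq\varepsilon\quad\forall\,t\in I,
\end{equation}
where $r$ is the fitting residual.

RANSAC \cite{ransac} is fast but need not find an optimum. Tree search \cite{tree} does find one, at a cost that can be exponential, and the problem is NP-hard \cite{hard}. The methods considered here lie between the two. They delete one point at a time, guided by a score of how outlying the point is.

\subsection{Influence and consensus maximisation}

Let $C_t=\{\pmb\theta\in\Omega:r(\pmb{x}_t,\pmb\theta)\leq\varepsilon\}$. A set $T\subseteq[n]$ is \emph{feasible} if it is empty or $\bigcap_{t\in T}C_t\neq\emptyset$. Setting $f(T)=0$ for feasible $T$, and $f(T)=1$ otherwise, defines a monotone Boolean function. The maximal feasible sets are called \emph{upper zeros} or \emph{structures}. The \emph{influence} of a point is the probability that toggling its membership of a random set changes $f$.

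Suter et al.\ \cite{suter} and Tennakoon et al.\ \cite{tennakoon} proposed influence as an outlier score. The analysis in \cite{tennakoon} treats the uniform measure and \emph{ideal} data, in which any two structures share at most $p$ points. The closest work to ours is that of Zhang et al.\ \cite{zhang}, who extended the analysis to the Bernoulli($q$) measure. Their Theorem 3.1 separates inliers from outliers for a single ideal structure. Their Theorem 3.2 and its corollary treat several ideal structures, and order two points when one belongs to every structure that contains the other. Their Theorem 3.3 adds correction terms for pairwise overlaps. Influence is also used in quantum robust fitting \cite{quantum,gate}, and \cite{gate} cites these results as its justification.

\subsection{Motivation of this paper}

The principle behind all these methods is that points of larger structures have smaller influence. The results above do not establish it for general data. Noisy data typically have many structures that overlap heavily, and a formula with a signed term for each overlap does not reveal the sign of a difference of influences. For the Hamming measures, \cite{zhang} explicitly leaves the non-ideal case at the level of informal discussion.

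We therefore ask how small $\Inf_j-\Inf_i$ can be when $i$ lies in a structure of size $k$ and $j$ lies in none larger than $m<k$. Our contributions are as follows.
\begin{itemize}
\item For quasiconvex residuals we find the exact minimum, for all permutation-invariant measures at once (Theorems \ref{thm:main} and \ref{thm:sharp}). Under the convention of \cite{tennakoon,zhang} that any $p$ points are feasible, the minimum is attained by linear regression data.
\item For the Bernoulli measure we obtain a necessary and sufficient condition on $k-m$ for the principle to hold on all such data (Theorem \ref{thm:bern}). We also settle the Hamming case, and determine the leading term of the threshold for non-convex algebraic models.
\item We prove that the removal loop of \cite{tennakoon,zhang} recovers the MaxCon solution once the threshold is reached, with an explicit sample size. Below the threshold it can delete an inlier (Theorem \ref{thm:alg}).
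\end{itemize}

The proof builds on the upper bound theorem for convex sets of Kalai \cite{kalai} and Eckhoff \cite{eckhoff}, and on its proof by Alon and Kalai \cite{alonkalai}; see \cite{survey} for a survey. A direct application of that theorem does not give the exact answer. We combine a relative version of it with the observation that the inliers, seen from an outlier, behave like convex sets in dimension $p-1$. Relative upper bound theorems in a different setting appear in \cite{relative}. Our extremal data adapt the classical example of generic hyperplanes together with copies of the whole space.

\subsection{Notation}

(1) Vertices of the Boolean cube are identified with subsets of $[n]=\{1,\dots,n\}$, and level $\ell$ consists of the sets of size $\ell$. (2) $T+i$ means $T\cup\{i\}$. (3) $\binom{u}{v}=0$ unless $0\leq v\leq u$. (4) An instance is \emph{convex} if every $C_t$ is convex. This holds when $\Omega$ is convex and the residuals are quasiconvex. An example is \emph{linear regression}, where $\Omega=\R^p$ and $r(\pmb{x}_t,\pmb\theta)=|\pmb{v}_t^{T}\pmb\theta-y_t|$. (5) An instance is \emph{regular} if every set of at most $p$ points is feasible. The formulae of \cite{tennakoon,zhang} assume this.

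\section{Weighted Influences}

Let $\mu$ be a \emph{symmetric} probability measure on the cube, meaning that it gives the same mass $\mu_\ell$ to all vertices of level $\ell$. The weighted influence of $i$ is
\[
\Inf^\mu_i=\mu\big(\{T:f(T)\neq f(T\triangle\{i\})\}\big).
\]
The Bernoulli($q$) measure, $0<q<1$, has $\mu_\ell=q^\ell(1-q)^{n-\ell}$, and we write $\Inf^q_i$ for its influences. The Hamming($h$) measure is uniform on level $h$.

Fix two points $i,j$ and put $W=[n]\setminus\{i,j\}$. For $t\in\{i,j\}$, let $N_\ell(t)$ count the sets $T\subseteq W$ of size $\ell$ for which $T+t$ is feasible. Write $\Delta_\ell=N_\ell(i)-N_\ell(j)$. The following identity is of a kind familiar for Banzhaf and Shapley values.

\begin{lemma}\label{lem:swap}
For every monotone $f$ and symmetric $\mu$,
\[
\Inf^\mu_j-\Inf^\mu_i=\sum_{\ell=0}^{n-2}\omega_\ell\Delta_\ell,\qquad \omega_\ell=\mu_\ell+2\mu_{\ell+1}+\mu_{\ell+2}.
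\]
For the Bernoulli($q$) measure, $\omega_\ell=q^\ell(1-q)^{n-2-\ell}$.
\end{lemma}

Since the weights are nonnegative, it is enough to minimise all the $\Delta_\ell$ simultaneously.

\section{Analysis of weighted influence}

We first state the result level by level, and then specialise it to the two families of measures. The proofs are collected in Appendix \ref{app}.

\subsection{Symmetric measures -- Convex case}

\begin{definition}
For integers $0\leq m<k<n$, we call $(i,j)$ a \emph{$(k,m)$-pair} if $i$ lies in a feasible set of size $k$ and $j$ lies in no feasible set of size greater than $m$. We write $a=n-k$ and $g=k-m$, and call $g$ the \emph{gap}.
\end{definition}

In the main application, $i$ is an inlier of a MaxCon solution, $a$ is the number of outliers, and $j$ is one of them.

\begin{theorem}[Arbitrary Overlap]\label{thm:main}
Let $p+1\leq m<k<n$ and $c=m-p-1$. For every $(k,m)$-pair in a convex instance, and every $0\leq\ell\leq n-2$,
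\begin{equation}\label{eq:D}
\Delta_\ell\ \geq\ D_\ell:=\binom{k-1}{\ell}-\sum_{t=0}^{p}\binom{a+g+p-1}{t}\binom{c}{\ell-t}+\binom{g+p-1}{p}\binom{c}{\ell-p}.
\end{equation}
\end{theorem}

\begin{theorem}[Extremal Data]\label{thm:sharp}
For all $p+1\leq m<k<n$ there exist
\begin{enumerate}
\item[(a)] a convex instance with a $(k,m)$-pair such that $\Delta_\ell=D_\ell$ for all $\ell$;
\item[(b)] a regular linear regression instance with a $(k,m)$-pair such that $\Delta_\ell=D_\ell$ for all $\ell\geq p$.
\end{enumerate}
In both, one structure has size $k$ and contains $i$, all others have size at most $m$, and $j$ lies in one of size $m$.
\end{theorem}

A regular instance has $\Delta_\ell=0$ for $\ell<p$. Lemma \ref{lem:swap} therefore gives the following.

\begin{corollary}\label{cor:min}
Let $p+1\leq m<k<n$ and let $\mu$ be symmetric. The minimum of $\Inf^\mu_j-\Inf^\mu_i$ over $(k,m)$-pairs in convex instances is $\sum_{\ell\geq0}\omega_\ell D_\ell$. The minimum over regular convex instances is $\sum_{\ell\geq p}\omega_\ell D_\ell$, and it is attained by linear regression.
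\end{corollary}

For a single ideal structure, $\Delta_\ell=\binom{k-1}{\ell}$ when $\ell\geq p$, which yields the separation in \cite[Theorem 3.1]{zhang}. The other terms of \eqref{eq:D} are thus exactly the most that competing structures of size $m$ can take away.

\subsection{Bernoulli($q$) -- Convex case}

For the Bernoulli measure the sum has a closed form that depends on $n,k,m$ only through $a$ and $g$. Define
\begin{align}
\Lambda(a,g)&=\sum_{t=0}^{p}\binom{a+g+p-1}{t}q^t(1-q)^{p-t}-\binom{g+p-1}{p}q^p,\label{eq:Lambda}\\
\Gamma(a,g)&=(1-q)^{a-1}\big(1-(1-q)^g\Lambda(a,g)\big),\label{eq:Gamma}\\
g^*(a)&=\min\{g\geq1:(1-q)^g\Lambda(a,g)<1\}.
\end{align}

\begin{theorem}[Exact Threshold]\label{thm:bern}
Every $(k,m)$-pair in a convex instance satisfies
\[
\Inf^q_j-\Inf^q_i\geq\Gamma(a,g).
\]
For all $a,g\geq1$, equality holds in some convex instance, and regular linear regression instances come arbitrarily close to it. Moreover, $\Gamma(a,g)>0$ if and only if $g\geq g^*(a)$. For fixed $p$ and $q$, as $a\to\infty$,
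\begin{equation}\label{eq:asy}
g^*(a)=p\log_{1/(1-q)}a+O(1).
\end{equation}
\end{theorem}

For example, when $p=2$ and $q=1/2$, the thresholds for $a=10,100,1000$ are $5,11,17$. With a thousand outliers, a lead of seventeen points thus suffices however the data are arranged. With a lead of sixteen, there are regression data in which an inlier of the unique MaxCon solution has strictly larger influence than an outlier.

The contrapositive gives a statement with no hypothesis on the gap.

\begin{corollary}
Let $S$ be a MaxCon solution of a convex instance, with $a\geq1$ outliers. Any point whose Bernoulli($q$) influence is at most that of some point of $S$ lies in a structure of size greater than $|S|-g^*(a)$, provided $g^*(a)\leq|S|$.
\end{corollary}

\subsection{Bernoulli($q$) -- Non-convex case}

Some geometric assumption is needed. Fix a $k$-set $S$ with $i\in S$ and $j\notin S$. Declare feasible the subsets of $S$ and the sets of size at most $m$ that avoid $i$. By Lemma \ref{lem:swap},
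\[
\Inf^q_j-\Inf^q_i=(1-q)^{a-1}-\mathbb{P}[\Bin(n-2,q)\leq m-1].
\]
If $k/n\to\alpha$ and $m/n\to\beta$ with $q<\beta<\alpha<1$, this tends to $-1$, although the gap is linear in $n$.

Two elementary statements do hold without convexity. For $Z\subseteq[n]$ put
\[
\varphi_i(Z)=\begin{cases}-\binom{|Z|-1}{p}q^p(1-q)^{n-p-1},&i\in Z,\\[2pt]
\sum_{\ell>p}\binom{|Z|}{\ell}q^\ell(1-q)^{n-\ell-1},&i\notin Z.\end{cases}
\]

\begin{proposition}\label{prop:gen}
(a) In a regular instance whose structures of size greater than $p$ are $S_1,\dots,S_{n_0}$,
\[
\Inf^q_i=\binom{n-1}{p}q^p(1-q)^{n-p-1}+\sum_{\emptyset\neq J\subseteq[n_0]}(-1)^{|J|+1}\varphi_i\Big(\bigcap_{s\in J}S_s\Big).
\]
(b) In any instance, if $(i,j)$ is a $(k,m)$-pair and $j$ lies in at most $M$ structures, then
\[
\Inf^q_j-\Inf^q_i\geq(1-q)^{a-1}\big(1-M(1-q)^g\big).
\]
\end{proposition}

The formula of \cite[Theorem 3.3]{zhang} corresponds to the terms of (a) with $|J|\leq2$. It is valid when no three structures share more than $p$ points, but needs correction in general. If three structures meet pairwise in the same set $Z$, the coefficient of $\varphi_i(Z)$ should be $-2$. Pairwise terms give $-1$, or $-3$ if counted with multiplicity.

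Part (b) covers models such as rotations, where each inlier test consists of a bounded number of polynomial inequalities of bounded degree in $\pmb\theta\in\R^p$. For fixed $p$, a family of $O(n)$ such polynomials realises $O(n^p)$ sign patterns \cite{pollack}, so $M=O(n^p)$. A gap of $p\log_{1/(1-q)}n+O(1)$ therefore suffices. The leading term is optimal for this class, by \eqref{eq:asy} and the instance of Theorem \ref{thm:sharp}(a) with $a=\lfloor n/2\rfloor$.

\subsection{Uniform Hamming measure influence}

For the Hamming($h$) measure, Lemma \ref{lem:swap} reads
\[
\tbinom nh(\Inf^\mu_j-\Inf^\mu_i)=\Delta_h+2\Delta_{h-1}+\Delta_{h-2},
\]
where out-of-range terms are zero. Corollary \ref{cor:min} gives the exact worst case for each $n$. Its limit is simple.

\begin{proposition}\label{prop:ham}
Fix $h\geq p$, and let $k/n\to\alpha$ and $m/n\to\beta$ with $0<\beta<\alpha<1$. For the Hamming($h$) measure, both minima in Corollary \ref{cor:min} converge to
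\[
\gamma_h=\alpha^h-\sum_{t=0}^p\binom ht(1-\beta)^t\beta^{h-t}+\binom hp(\alpha-\beta)^p\beta^{h-p}.
\]
\end{proposition}

At level $p$, the condition $\gamma_p>0$ becomes $\alpha^p+(\alpha-\beta)^p>1$. Since $\gamma_h=\alpha^h-O(h^p\beta^h)$, a sufficiently high level, independent of $n$, always gives the correct order. Levels just above $p$ need not do so. For $p=8$, $\alpha=0.8$ and $\beta=0.4$, we have $\gamma_9<0$.

\section{Outlier removal with Bernoulli measure}

The algorithms of \cite{tennakoon,zhang} run the following \emph{removal loop} before a local expansion step. Start from $I=[n]$. While $I$ is infeasible, find a \emph{basis} of $I$, that is, a minimal subset with the same minimax residual. Then delete the point of the basis that has the largest influence on the restriction of $f$ to $I$. As in those papers, we work with quasiconvex residuals for which a basis is an infeasible set of at most $p+1$ points.

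\begin{theorem}[Exact Recovery]\label{thm:alg}
Let $S$ be a MaxCon solution of a convex instance, with $a\geq1$ outliers. Suppose that no outlier lies in a feasible set of size greater than $|S|-g$, where $1\leq g\leq|S|$.
\begin{enumerate}
\item[(a)] If $g\geq g^*(a)$, the removal loop with Bernoulli($q$) influences returns $S$. It does so with probability at least $1-\eta$ if each influence is replaced by its empirical frequency over at least $2\Gamma(a,g)^{-2}\ln(2a(p+1)/\eta)$ fresh independent samples.
\item[(b)] If $\rho=1+a/g$ and $1-q=(5\rho)^{-2p/g}$, then $\Gamma(a,g)\geq\frac12(5\rho)^{-2pa/g}$.
\item[(c)] For every $1\leq g<g^*(a)$ there is an instance satisfying the hypotheses, with convex residuals, in which the first deletion can be an inlier. It must be an inlier if $\Gamma(a,g)<0$.
\end{enumerate}
\end{theorem}

In particular, if $p$ is fixed and the gap is at least a fixed fraction of $a$, then $O(\log(2a/\eta))$ samples per influence suffice, whatever the value of $n$.

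\section{Conclusion}

We have determined how far the sizes of structures control the order of weighted influences. For quasiconvex residuals, the assumption of ideal data can be replaced by a size gap that is logarithmic in the number of outliers, and we have found the exact gap required.

Our results concern the worst case, and influences may rank typical data correctly well below the threshold. For non-convex algebraic models we have determined the threshold only up to an additive constant, as a function of $n$.

\appendix
\section{Proofs of theoretical results}\label{app}

\subsection{Proof of Lemma \ref{lem:swap}}

Let $T\subseteq W$ have size $\ell$. By monotonicity, the four vertices $T$, $T+i$, $T+j$, $T+i+j$ contribute
\[
(\mu_\ell+\mu_{\ell+1})\big(f(T+j)-f(T)\big)+(\mu_{\ell+1}+\mu_{\ell+2})\big(f(T+i+j)-f(T+i)\big)
\]
to $\Inf_j^\mu$. Subtracting the same expression with $i$ and $j$ exchanged leaves $\omega_\ell(f(T+j)-f(T+i))$. Now sum over $T$. \qed

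\subsection{Counting faces of a nerve}

The \emph{nerve} of a finite family of sets consists of $\emptyset$ and the index sets of subfamilies with a common point. Its members are called \emph{faces}. Write $[B,M]=\{T:B\subseteq T\subseteq M\}$. We use two published results.

\smallskip\noindent\textbf{Wegner's theorem} \cite{wegner}. \emph{All faces of the nerve of a finite family of convex sets in $\R^d$ can be removed by repeating the following step: choose a remaining face $B$ with $|B|\leq d$ that lies in a unique maximal remaining face $M$, and remove $[B,M]$.} For $d=0$ the nerve has one maximal face, and the statement is trivial.

\smallskip\noindent\textbf{The skew two-families theorem} \cite{frankl,kalai}. \emph{Let $(B_\nu,V_\nu)$ be a sequence of pairs of sets with $|B_\nu|\leq d$, $|V_\nu|\leq d'$, $B_\nu\cap V_\nu=\emptyset$, and $B_\nu\cap V_{\nu'}\neq\emptyset$ for $\nu<\nu'$. Then there are at most $\binom{d+d'}{d}$ pairs.}

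\smallskip Define
\[
\Phi_\ell(N,d,c)=\sum_{t=0}^d\binom{N-c}{t}\binom{c}{\ell-t}.
\]
This counts the $\ell$-subsets of $[N]$ with at most $d$ elements in $[N-c]$. Part (a) below is the Kalai--Eckhoff theorem, and part (b) is the relative version that we need. We derive both by the method of Alon and Kalai \cite{alonkalai}.

\begin{lemma}\label{lem:ubt}
Let $L$ be the nerve of $N$ convex sets in $\R^d$, where $d,c\geq0$ and $N\geq d+c$.
\begin{enumerate}
\item[(a)] If all faces have size at most $d+c$, then at most $\Phi_\ell(N,d,c)$ faces have size $\ell$.
\item[(b)] Let $U$ be a face of size $u\geq d+c$. If all faces not contained in $U$ have size at most $d+c$, then at most $\Phi_\ell(N,d,c)-\Phi_\ell(u,d,c)$ of these faces have size $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell\leq d$ we have $\Phi_\ell(N,d,c)=\binom N\ell$, and both claims are trivial. We treat $\ell>d$.

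Wegner's theorem partitions $L$ into a sequence of intervals $[B_\nu,M_\nu]$ with $|B_\nu|\leq d$ and
\begin{equation}\label{eq:skew}
B_\nu\not\subseteq M_{\nu'}\qquad(\nu<\nu').
\end{equation}
Replace each interval $[B,M]$ with $|B|<d$ by the intervals
\[
\big[B\cup E,\ B\cup E\cup\{t\in M:t>\max E\}\big],\qquad E\subseteq M\setminus B,\quad|E|=d-|B|,
\]
listed in nondecreasing order of $\max E$. They partition the members of $[B,M]$ of size at least $d$, according to their first $d-|B|$ elements outside $B$. Property \eqref{eq:skew} is preserved. Between different original intervals it is inherited. Within one, $\max E\leq\max E'$ and $E\subseteq E'\cup\{t:t>\max E'\}$ force $E=E'$. We now have a partition of the faces of size at least $d$ that satisfies \eqref{eq:skew} and has every $|B_\nu|=d$.

Let $H_s$ count the intervals with $|M_\nu|\geq d+s$. Applying the two-families theorem to their pairs $(B_\nu,[N]\setminus M_\nu)$ gives
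\begin{equation}\label{eq:H}
H_s\leq\binom{N-s}{d}\qquad(1\leq s\leq c).
\end{equation}
For a family $\mathcal F$ of sets, let $Q_{\mathcal F}(y)=\sum y^{|T|-d-1}$, summed over $T\in\mathcal F$ with $|T|>d$. An interval with $|M_\nu|=d+e$ contributes $((1+y)^e-1)/y=\sum_{s=1}^e(1+y)^{s-1}$. Hence
\[
Q_L(y)=\sum_{s\geq1}H_s(1+y)^{s-1}.
\]
The subsets of $[N]$ whose $(d+1)$-st smallest element is $N-s+1$ contribute $\binom{N-s}{d}(1+y)^{s-1}$ to $Q_{2^{[N]}}$. It follows that
\begin{align}
Q_{2^U}(y)&=\sum_{s\geq1}\binom{u-s}{d}(1+y)^{s-1},\notag\\
\sum_{\ell>d}\Phi_\ell(N,d,c)\,y^{\ell-d-1}&=\sum_{s=1}^c\binom{N-s}{d}(1+y)^{s-1}.\label{eq:Phi}
\end{align}

In (a), $H_s=0$ for $s>c$. Since $(1+y)^{s-1}$ has nonnegative coefficients, \eqref{eq:H} and \eqref{eq:Phi} give the claim.

In (b), the polynomial $Q_{L\setminus2^U}=Q_L-Q_{2^U}$ has degree less than $c$. Its expansion in the basis $(1+y)^{s-1}$ therefore stops at $s=c$:
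\[
Q_{L\setminus2^U}(y)=\sum_{s=1}^c\Big(H_s-\binom{u-s}{d}\Big)(1+y)^{s-1}.
\]
Apply \eqref{eq:H}, and then \eqref{eq:Phi} for both $N$ and $u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Choose a point $\pmb\theta_T\in\bigcap_{t\in T}C_t$ for each nonempty feasible $T$, and replace $C_t$ by the convex hull of the $\pmb\theta_T$ with $t\in T$. This leaves $f$ unchanged, so we may assume that every $C_t$ is compact.

Let $S\ni i$ be feasible of size $k$, and let $\pmb z\in\bigcap_{t\in S}C_t$. Since $m<k$, we have $j\notin S$ and $\pmb z\notin C_j$. Put $U=S\setminus\{i\}\subseteq W$. Every subset of $U$ is feasible together with $i$, so
\begin{equation}\label{eq:Ni}
N_\ell(i)\geq\binom{k-1}{\ell}.
\end{equation}
Let $K=\{T\subseteq W:T+j\text{ is feasible}\}$. Its members have size at most $m-1=p+c$. We count separately those that are contained in $U$ and those that are not.

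\emph{Sets not contained in $U$.} Let $L$ be the nerve of the sets $C_t$ for $t\in U$ and $C_t\cap C_j$ for $t\in W\setminus U$. Then $U$ is a face of $L$, and a set $T\not\subseteq U$ belongs to $L$ exactly when it belongs to $K$. By Lemma \ref{lem:ubt}(b), the number of such sets of size $\ell$ is at most
\begin{equation}\label{eq:out}
\Phi_\ell(n-2,p,c)-\Phi_\ell(k-1,p,c).
\end{equation}

\emph{Sets contained in $U$.} There are none if $C_j$ is empty. Otherwise translate so that $\pmb z=0$, and choose a linear functional $\lambda$ that is positive on $C_j$. The central projection $\pi(\pmb\theta)=\pmb\theta/\lambda(\pmb\theta)$ maps convex subsets of $C_j$ to convex subsets of the hyperplane $\{\lambda=1\}\cong\R^{p-1}$.

We claim that $K\cap2^U$ is the nerve of the sets $\pi(C_t\cap C_j)$, $t\in U$. Each member of $K\cap2^U$ is clearly a face of this nerve. Conversely, let $T$ be a nonempty face. Then a single ray from $0$ contains a point $\pmb\theta_t\in C_t\cap C_j$ for every $t\in T$. The one nearest to $0$ lies in $C_j$ and on all the segments $[0,\pmb\theta_t]\subseteq C_t$. So $T+j$ is feasible, which proves the claim.

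By Lemma \ref{lem:ubt}(a) in dimension $p-1$, the number of members of $K\cap2^U$ of size $\ell$ is at most
\begin{equation}\label{eq:in}
\Phi_\ell(k-1,p-1,c+1).
\end{equation}

\emph{Adding the bounds.} Split a set of size $k-1$ into $G$, $\{w\}$ and $F$, with $|G|=g+p-1$ and $|F|=c$. Then $\Phi_\ell(k-1,p,c)$ counts its $\ell$-subsets with at most $p$ elements in $G+w$, while \eqref{eq:in} counts those with at most $p-1$ elements in $G$. The second family lies in the first, and their difference consists of the sets that omit $w$ and have exactly $p$ elements in $G$. Adding \eqref{eq:out} and \eqref{eq:in} thus gives
\begin{equation}\label{eq:Nj}
N_\ell(j)\leq\Phi_\ell(n-2,p,c)-\binom{g+p-1}{p}\binom{c}{\ell-p}.
\end{equation}
As $n-2-c=a+g+p-1$, the theorem follows from \eqref{eq:Ni} and \eqref{eq:Nj}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{The construction.} Partition $[n]$ into three points $i,j,w$ and sets $F,G,A$ of sizes $c$, $g+p-1$, $a-1$. Let $S=\{i,w\}\cup F\cup G$, so that $|S|=k$. Call the elements of $F\cup G\cup A$ \emph{nodes}. Assign them distinct real numbers $\tau_t$, negative on $F\cup G$ and positive on $A$.

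Let $\psi(\tau)=\max(\tau,0)^{p+1}$. For a nonempty set $T$ of at most $p+1$ nodes, let $E_T$ be the divided difference of $\psi$ on $T$. We use two standard facts \cite{deboor}. First, the divided difference on $T$ of a polynomial of degree less than $|T|$ is its coefficient of $\tau^{|T|-1}$. Second, by the Hermite--Genocchi formula, $E_T$ is a positive multiple of the average of $\psi^{(|T|-1)}$ over convex combinations of the $\tau_t$, $t\in T$. Hence $E_T>0$ if $T$ meets $A$, and $E_T=0$ otherwise.

Write $\pmb\theta=(X,s)\in\R^p$, where $s\in\R$ and $X$ is a polynomial of degree at most $p-2$. Let $x$ be the coefficient of $\tau^{p-2}$ in $X$. For $p=1$, take $X=x=0$. Fix $\kappa>0$ with $\kappa E_T<1$ for all $T$. Then let $\delta>0$ be sufficiently small; implied constants below do not depend on $\delta$. Define
\[
P_{\pmb\theta}(\tau)=X(\tau)+\delta s\,\tau^{p-1}+(1-s)\psi(\tau)
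\]
and
\begin{gather*}
C_t=\{P_{\pmb\theta}(\tau_t)=0\}\quad(t\in G\cup A),\qquad
C_t=\{|P_{\pmb\theta}(\tau_t)|\leq\sqrt\delta\}\quad(t\in F),\\
C_w=\{0\leq s\leq1\},\qquad C_j=\{1\leq s\leq2\},\qquad C_i=\{s=\kappa x\}.
\end{gather*}
The point $\pmb z=(0,0)$ has $P_{\pmb z}=\psi$, so it lies in $C_t$ exactly when $t\in S$. We record three facts about the zeros of $P_{\pmb\theta}$.
\begin{enumerate}
\item[(Z1)] For a set $T$ of $p$ nodes, exactly one $\pmb\theta$ makes $P_{\pmb\theta}$ vanish on $T$. Indeed, this is equivalent to vanishing on $p-1$ of the nodes together with the divided difference equation $\delta s+(1-s)E_T=0$. The equation determines $s$, and interpolation then determines $X$. If $T$ avoids $A$, the solution is $\pmb z$. Otherwise $s=E_T/(E_T-\delta)\in(1,2)$ and $X=O(\delta)$.
\item[(Z2)] For a set of $p-1$ nodes, exactly one $\pmb\theta$ with $s=1$ makes $P_{\pmb\theta}$ vanish on it. This point has $X=O(\delta)$.
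\item[(Z3)] No $P_{\pmb\theta}$ vanishes on a set $T$ of $p+1$ nodes that meets $A$. Otherwise $(1-s)E_T=0$, so $s=1$, and $P_{\pmb\theta}$ would be a nonzero polynomial of degree $p-1$ with $p+1$ roots.
\end{enumerate}
The points in (Z1) and (Z2), other than $\pmb z$, are within $O(\delta)$ of $(0,1)$ and have $P_{\pmb\theta}=O(\delta)$ at every node. They therefore lie in $C_j$ and in all $C_t$ with $t\in F$, but not in $C_i$. Those from (Z2) lie in $C_w$, and those from (Z1) do not.

\emph{The sizes of the structures.} Let $\pmb\theta\neq\pmb z$ satisfy exactly $\nu$ constraints from $G\cup A$. By (Z1) and (Z3), $\nu\leq p$. If $\nu=p$, then $\pmb\theta$ satisfies only $j$ among $i,j,w$. If $\nu=p-1$, it cannot satisfy all three, since $j$ and $w$ force $s=1$ and (Z2) then applies. So for every value of $\nu$, it satisfies at most $p+1$ constraints outside $F$, and at most $c+p+1=m$ in total. Thus $S$ is the only structure larger than $m$, and $(i,j)$ is a $(k,m)$-pair.

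\emph{Equality in \eqref{eq:Nj}.} Let $T\subseteq W$ satisfy $|T\setminus F|\leq p$ and $|T\cap G|\leq p-1$. If $T$ has $p$ elements in $G\cup A$, then it meets $A$ and omits $w$, and the point from (Z1) shows that $T+j$ is feasible. Otherwise extend $T\cap(G\cup A)$ to $p-1$ nodes and use (Z2). The number of these sets of size $\ell$ is the right side of \eqref{eq:Nj}, so equality holds there. Taking $T$ to consist of $F$, $w$ and $p-1$ elements of $G$ shows that $j$ lies in a structure of size $m$.

\emph{Part (a).} Replace $C_i$ by $\{\pmb z\}$. The conclusions above remain true, and now $T+i$ is feasible exactly when $T\subseteq S$. This gives equality in \eqref{eq:Ni} for every $\ell$.

\emph{Part (b): equality in \eqref{eq:Ni} for $\ell\geq p$.} Keep the original $C_i$. It suffices to show that $T+i$ is infeasible whenever $T\subseteq W$ has size $p$ and meets $A$. Suppose that $\pmb\theta$ satisfies all constraints of $T+i$. Then $|P_{\pmb\theta}|\leq\sqrt\delta$ at the nodes in $T$.

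If $w\notin T$, the divided difference on $T$ gives $\delta s+(1-s)E_T=O(\sqrt\delta)$. Hence $s=1+O(\sqrt\delta)$, and $X=O(\sqrt\delta)$ by interpolation. This contradicts $s=\kappa x$.

If $w\in T$, then $p\geq2$ and $0\leq s\leq1$. The divided difference on $T'=T\setminus\{w\}$ gives $x+(1-s)E_{T'}=O(\sqrt\delta)$. Multiplying by $\kappa$, we get $s+\kappa(1-s)E_{T'}=O(\sqrt\delta)$. But the left side is at least $\kappa E_{T'}>0$, again a contradiction.

\emph{Part (b): regularity.} A set of $p$ points that omits $i$ is feasible by (Z1) if all its points are nodes, and by (Z2) otherwise. For $p=1$ the set $\{i\}$ is feasible. So let $p\geq2$, and consider a $p$-set containing $i$, with node set $T$.

If $|T|\leq p-2$, take $s=1$ and $x=1/\kappa$, and use the other $p-2$ coefficients of $X$ to make $P_{\pmb\theta}$ vanish on $T$. If $|T|=p-1$, then for each $s$ there is an $X$ for which $P_{\pmb\theta}$ vanishes on $T$. It has $x=(s-1)E_T-\delta s\sigma_T$, where $\sigma_T$ is the divided difference of $\tau^{p-1}$ on $T$. The condition $s=\kappa x$ is then a linear equation in $s$ with coefficient $1-\kappa E_T+\kappa\delta\sigma_T>0$, so it has a solution.

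\emph{Part (b): conversion to regression data.} Each $C_t$ has the form $\{l_t\leq\pmb v_t^T\pmb\theta\leq u_t\}$. By Farkas' lemma, an infeasible finite system of linear inequalities stays infeasible under a sufficiently small change of its right sides. There are finitely many subsystems, so we may widen all the intervals $[l_t,u_t]$ slightly without changing $f$. They now have positive length, and each constraint can be rescaled to the form $|\pmb v_t^T\pmb\theta-y_t|\leq\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:bern}}

Adding a point with $C_t=\R^p$ increases $n,k,m$ by one. It changes neither $a$ and $g$ nor the Bernoulli influences of the other points. We may therefore assume $m\geq p+1$.

Let $Y\sim\Bin(g+p-1,q)$ and $Y'\sim\Bin(a,q)$ be independent. Summing the three terms of \eqref{eq:D} against $\omega_\ell=q^\ell(1-q)^{n-2-\ell}$ gives
\begin{align}
\sum_\ell\omega_\ell D_\ell&=(1-q)^{a-1}-\mathbb P[Y+Y'\leq p]+\mathbb P[Y=p,\ Y'=0]\notag\\
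&=(1-q)^{a-1}-\mathbb P[Y\leq p-1,\ Y+Y'\leq p].\label{eq:prob}
\end{align}
The first line equals $\Gamma(a,g)$. The inequality and the case of equality now follow from Corollary \ref{cor:min}. In the regression instance the terms with $\ell<p$ are absent. Since $|D_\ell|\leq\binom{n-2}{\ell}$, their total has absolute value at most $\mathbb P[\Bin(n-2,q)<p]$. This tends to zero as $n\to\infty$ with $a$ and $g$ fixed.

By \eqref{eq:prob}, $\Gamma(a,g)$ is nondecreasing in $g$ and has a positive limit. So $g^*(a)$ exists, and $\Gamma(a,g)>0$ exactly when $g\geq g^*(a)$. Finally, \eqref{eq:Lambda} gives $\Lambda(a,g)=(1+o(1))(qa)^p/p!$ uniformly for $g=O(\log a)$. Together with monotonicity in $g$, this proves \eqref{eq:asy}. \qed

\subsection{Proofs of Propositions \ref{prop:gen} and \ref{prop:ham}}

For Proposition \ref{prop:gen}(a), inclusion--exclusion gives
\[
1-f(T)=\mathbb I\big(|T|\leq p\big)+\sum_{J\neq\emptyset}(-1)^{|J|+1}\,\mathbb I\Big(|T|>p,\ T\subseteq\bigcap_{s\in J}S_s\Big).
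\]
Substitute this into $\Inf_i^q=\mathbb E[f(T+i)-f(T)]$, where $T$ is a Bernoulli($q$) subset of $[n]\setminus\{i\}$. The first indicator contributes $\mathbb P[|T|=p]$. The indicator for an intersection $Z$ contributes $-\mathbb P[T\subseteq Z,|T|=p]$ if $i\in Z$, and $\mathbb P[T\subseteq Z,|T|>p]$ otherwise. These are the two values of $\varphi_i(Z)$.

For (b), let $T$ be a Bernoulli($q$) subset of $W$. By Lemma \ref{lem:swap}, the difference of influences is
\[
\mathbb P[T+i\text{ feasible}]-\mathbb P[T+j\text{ feasible}].
\]
The first term is at least $(1-q)^{a-1}$. Each structure containing $j$ omits at least $a+g-1$ points of $W$, so the second is at most $M(1-q)^{a+g-1}$.

For Proposition \ref{prop:ham}, $D_{h-1}$ and $D_{h-2}$ are $O(n^{h-1})$, so both minima equal $D_h/\binom nh+O(1/n)$. Take the limit term by term, using $c/n\to\beta$, $(a+g)/n\to1-\beta$ and $g/n\to\alpha-\beta$. \qed

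\subsection{Proof of Theorem \ref{thm:alg}}

(a) Suppose that only outliers have been deleted so far, and that $a'\geq1$ remain. The current set is infeasible, so its basis contains an outlier. In the current instance, every inlier and every outlier form an $(|S|,|S|-g)$-pair. By \eqref{eq:Lambda}, $\Lambda(a',g)\leq\Lambda(a,g)$, and so $\Gamma(a',g)\geq\Gamma(a,g)>0$ by \eqref{eq:Gamma}. Theorem \ref{thm:bern} shows that the next point deleted is an outlier. After $a$ steps the loop returns $S$.

The same argument works if each of the at most $a(p+1)$ estimates in these steps has error less than $\Gamma(a,g)/2$. By Hoeffding's inequality, an estimate from $N$ fresh samples fails this with probability at most $2\exp(-N\Gamma(a,g)^2/2)$. A union bound completes the proof.

(b) Put $\xi=2\ln(5\rho)$ and $v=\xi\rho+1$. Then $(1-q)^g=e^{-p\xi}$ and $q\leq p\xi/g$, so $q(a+g+p-1)\leq pv$. Hence
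\[
\Lambda(a,g)\leq\sum_{t=0}^p\frac{(pv)^t}{t!}\leq(ev)^p.
\]
Since $\rho\geq1$, we have $\xi\leq2\ln5+2(\rho-1)\leq3.22\rho$. Therefore $ev\leq4.22\,e\rho^2\leq12.5\rho^2=e^\xi/2$. It follows that $(1-q)^g\Lambda(a,g)\leq2^{-p}$, and so
\[
\Gamma(a,g)\geq\tfrac12(1-q)^a=\tfrac12(5\rho)^{-2pa/g}.
\]

(c) Take the closed convex sets of Theorem \ref{thm:sharp}(a), and define the convex residuals
\[
r(\pmb x_t,\pmb\theta)=\varepsilon+\lambda_t\,\mathrm{dist}(\pmb\theta,C_t),
\]
where $\lambda_i=\lambda_j=\lambda$ and all other $\lambda_t$ equal $1$. They give the same function $f$.

The minimax residual of $\{i,j\}$ is $\varepsilon+\lambda\,\mathrm{dist}(\pmb z,C_j)/2$, and it is attained at a point that does not depend on $\lambda$. For large $\lambda$ this is therefore also the minimax residual of $[n]$. Any subset that omits $i$ or $j$ has minimax residual bounded independently of $\lambda$, as one sees by evaluating at a fixed point of $C_j$ or at $\pmb z$, respectively. Thus $\{i,j\}$ is the only basis. Finally, $\Inf_j^q-\Inf_i^q=\Gamma(a,g)\leq0$. So the inlier $i$ maximises the influence over the basis, and it is the unique maximiser if $\Gamma(a,g)<0$. \qed

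\end{document}
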